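# The limit laws of the weighted regression estimator with stationary NOD errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the central limit problem for strictly stationary, ergodic, negatively orthant dependent (NOD) errors with finite variance and positive long-run variance. In the sense of finite-dimensional distributions, the limits of the standardized partial sum processes are exactly the 1/2-self-similar processes $Z$ with stationary increments and Brownian covariance such that $E\exp\int h\,dZ\le\exp\frac12\int h^2$ for every $h$ of one sign. Each of them occurs with any prescribed centered, nondegenerate marginal law of finite variance.

Consequently, with kernel-type weights and negligible bias, the weighted regression estimator need not be asymptotically normal, even if every error is normal. Its limit law can have compact support, and the normal confidence interval can undercover at any given level. On the other hand, for nonnegative slowly varying weights every limit law is sub-Gaussian with its own variance, which gives valid intervals.

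**AMS Mathematical Subject Classification:** 62G08; 62G20; 60F05; 60G18.

**Keywords:** NOD sequence, central limit problem, long-run variance, self-similar process, nearest neighbor weights

## 1 Introduction

Suppose that an unknown function $g$ is observed with error at nonrandom points,
$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\tag{1.1}$$
where $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ is distributed as the segment $(\varepsilon_1,\dots,\varepsilon_n)$ of one sequence. Given nonrandom weights $W_{ni}(x)$, the value $g(x)$ is estimated by
$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}.$$

Georgiev [1] studied this estimator for independent errors. Asymptotic normality was proved by Roussas et al. [2] under strong mixing and by Tran et al. [3] for linear processes. Liang and Jing [4] proved both consistency and asymptotic normality for negatively associated errors. Yang et al. [5] extended consistency results of [4] to NOD errors, and Shi et al. [6] considered consistency under pairwise negative quadrant dependence. These extensions leave open the limit distribution, which is what inference about $g(x)$ requires. We recall the two notions of dependence (see Joag-Dev and Proschan [7]).

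**Definition 1.1** *A family $\{X_i\}$ is negatively associated (NA) if any two bounded, coordinatewise nondecreasing functions of disjoint finite subfamilies have nonpositive covariance.*

**Definition 1.2** *A family $\{X_i\}$ is NOD if, for every finite index set $A$ and all real $x_i$,*
$$P(X_i>x_i,\ i\in A)\le\prod_{i\in A}P(X_i>x_i),\qquad P(X_i\le x_i,\ i\in A)\le\prod_{i\in A}P(X_i\le x_i).$$

NA implies NOD. For stationary NA sequences with finite variance and positive long-run variance, the only scaling limit is Brownian motion (Newman [8], Shao [9]). The proofs use negative dependence between sums over disjoint blocks, which NOD does not provide. Under pairwise or $N$-tuplewise independence, counterexamples to the central limit theorem were given by Janson [10], Pruss [11] and Bradley and Pruss [12]. The hierarchical stationary construction in [12] is the closest predecessor of ours; that paper does not determine which limits can occur. We know of no earlier description of the limits of stationary NOD sequences.

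The answer involves the following class. A centered process with stationary increments and $EZ^2(t)=t$ has orthogonal increments, so $Z(h)=\int h\,dZ$ is defined for $h\in L^2(0,\infty)$, and $EZ^2(h)=\|h\|^2$.

**Definition 1.3** *The class $\mathcal G$ consists of the centered processes $\{Z(t),t\ge0\}$ with stationary increments and $EZ^2(t)=t$ such that*
$$Ee^{Z(h)}\le e^{\|h\|^2/2}\qquad\text{whenever } h\ge0\text{ or }h\le0.\tag{1.2}$$
*We call $Z$ self-similar if $c^{-1/2}Z(c\,\cdot)$ has the law of $Z$ for all $c>0$.*

A variable $T$ with $Ee^{uT}\le e^{u^2ET^2/2}$ for all $u$ is called strictly sub-Gaussian; see Bobkov et al. [13]. In this article we show that, for stationary ergodic sequences, NOD forces this property in the limit and imposes no further restriction. We then draw the consequences for $g_n(x)$.

Below, $C$ denotes a positive constant that may change from line to line, and $I(\cdot)$ is an indicator. For a vector $t$, $|t|$ is the Euclidean norm and $|t|_1$ the $\ell^1$ norm; for a finite set, $|\cdot|$ is its cardinality. The symbol $\Rightarrow$ means convergence in law, and for processes it means convergence of finite-dimensional distributions. Section 2 states the results, Section 3 contains the lemmas, including the main construction, and Section 4 completes the proofs.

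## 2 The main results

Let $\{\varepsilon_i,i\in\mathbb Z\}$ be a centered, strictly stationary NOD sequence with finite variance. Put $S_n=\sum_{i=1}^n\varepsilon_i$ and $\gamma_k=E\varepsilon_0\varepsilon_k$. Since $\gamma_k\le0$ for $k\ne0$, the ratio $ES_n^2/n$ decreases to the long-run variance
$$\sigma^2=\gamma_0+2\sum_{k\ge1}\gamma_k\ge0.$$
In particular $\sum_{k\in\mathbb Z}|\gamma_k|\le2\gamma_0$, so that
$$E\Big(\sum c_i\varepsilon_i\Big)^2\le2\gamma_0\sum c_i^2.\tag{2.1}$$

Fix $x$. Let $d_n^2=\sum_iW_{ni}^2(x)>0$ and $w_{ni}=W_{ni}(x)/d_n$, with $w_{ni}=0$ outside $1\le i\le n$. We use the following assumptions.

$(H_1)$ $\{\varepsilon_i\}$ is strictly stationary, ergodic and NOD, with $E\varepsilon_0=0$, $E\varepsilon_0^2<\infty$ and $\sigma>0$.

$(H_2)$ $w_{ni}\ge0$ and $\sum_{i\in\mathbb Z}(w_{n,i+1}-w_{ni})^2\to0$.

$(H_3)$ For some integers $r_n$ and $k_n\to\infty$, the functions $t\mapsto\sqrt{k_n}\,w_{n,r_n+\lceil k_nt\rceil}$ converge in $L^2(0,\infty)$ to a function $h$ with $\|h\|=1$.

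$(H_4)$ $Eg_n(x)-g(x)=o(d_n)$.

Write
$$T_n=\frac{g_n(x)-g(x)}{\sigma d_n},\qquad Z_n(t)=\frac{S_{\lfloor nt\rfloor}}{\sigma\sqrt n}.$$

**Theorem 2.1** *Assume $(H_1)$, $(H_2)$ and $(H_4)$. Then $\{T_n\}$ is tight, and every subsequential limit $T$ satisfies*
$$ET=0,\qquad ET^2=1,\qquad Ee^{uT}\le e^{u^2/2}\quad(u\in\mathbb R).$$
*Hence, for $0<\alpha<1$,*
$$\liminf_{n\to\infty}P\Big(|g_n(x)-g(x)|\le\sigma d_n\sqrt{2\log(2/\alpha)}\Big)\ge1-\alpha.\tag{2.2}$$

From now on, $F$ is any distribution function with mean zero and finite positive variance, and
$$b_F=\int_{1/2}^1F^{-1}(u)\,du-\int_0^{1/2}F^{-1}(u)\,du>0$$
is its mean absolute deviation about the median. The next theorem is our principal result.

**Theorem 2.2** *Fix $F$ and $\sigma_0\in(0,b_F)$. For a process $Z$ the following are equivalent.*

*(a) $Z_n\Rightarrow Z$ for some sequence satisfying $(H_1)$.*

*(b) $Z_n\Rightarrow Z$ for some sequence satisfying $(H_1)$ with marginal $F$ and $\sigma=\sigma_0$.*

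*(c) $Z$ is a self-similar member of $\mathcal G$.*

For limits along subsequences, self-similarity drops out.

**Theorem 2.3** *Under $(H_1)$, every subsequence of $\{Z_n\}$ has a further subsequence converging to a member of $\mathcal G$. Conversely, for every $F$ and $\sigma_0\in(0,b_F)$ there is a single sequence satisfying $(H_1)$, with marginal $F$ and $\sigma=\sigma_0$, for which every member of $\mathcal G$ is a subsequential limit of $\{Z_n\}$.*

**Theorem 2.4** *Assume $(H_3)$ and $(H_4)$. Under $(H_1)$, every subsequential limit of $T_n$ has the law of $Z(h)$ for some $Z\in\mathcal G$. Moreover, for every $F$ and $\sigma_0\in(0,b_F)$, each of the following holds for suitable errors satisfying $(H_1)$ with marginal $F$ and $\sigma=\sigma_0$.*

*(i) $T_n\Rightarrow Z(h)$, where $Z$ is any prescribed self-similar member of $\mathcal G$.*

*(ii) $T_n$ converges in law to a bounded variable of variance one.*

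*(iii) $\lim_nP(|T_n|\le z)<P(|G|\le z)$, where $z>0$ is prescribed and $G$ is standard normal.*

**Remark 2.1** The Bernstein inequality used in [5] involves the marginal variance $\gamma_0$. Theorem 2.1 involves $\sigma^2$, which can be arbitrarily smaller. Thus (2.2) keeps the whole variance reduction due to negative dependence, although by Theorem 2.4(iii) the normal quantile is not valid. In (2.2), $\sigma$ may be replaced by any consistent estimator.

**Remark 2.2** Ergodicity is needed in Theorem 2.1. Let $\eta_i$ be independent fair signs. With probability $1/2$ take the sequence $\{\eta_i\}$, and otherwise take $\dots,\eta_1,-\eta_1,\eta_2,-\eta_2,\dots$ with a random shift. The mixture is stationary and NOD, but $S_n/\sqrt n\Rightarrow\frac12\delta_0+\frac12N(0,1)$, which is not strictly sub-Gaussian.

**Remark 2.3** For fair signs $b_F=1$, so the converse statements cover every possible positive $\sigma$ except $\sigma=1$. For standard normal errors they cover $0<\sigma^2<2/\pi$. We do not determine which limits occur when $\sigma\ge b_F$ is prescribed, and we do not treat $\sigma=0$.

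**Example 2.1** Take the nearest neighbor weights of [5]. Here $x_{ni}=i/n$, and the $k_n=\lfloor n^{5/8}\rfloor$ design points closest to $x\in[0,1]$ each receive weight $1/k_n$. Then $(H_2)$ holds, and $(H_3)$ holds with $h$ the indicator of $(0,1]$. If $g$ is Lipschitz near $x$, the bias is $O(n^{-3/8})$ while $d_n\sim n^{-5/16}$, so $(H_4)$ holds. Hence, for every self-similar $Z\in\mathcal G$, there are stationary ergodic NOD errors with standard normal marginals for which
$$n^{5/16}\big(g_n(x)-g(x)\big)\Rightarrow\sigma Z(1).$$

## 3 Some lemmas

**Lemma 3.1** (cf. Bozorgnia et al. [14]) *Let $X_1,\dots,X_n$ be NOD, and let $f_1,\dots,f_n$ be all nondecreasing or all nonincreasing. Then the $f_i(X_i)$ are NOD. If the $f_i$ are also nonnegative, then $E\prod f_i(X_i)\le\prod Ef_i(X_i)$.*

The next proof replaces an exponential by a product of affine factors, as in McLeish [15]. The point here is that such products can be formed from block sums.

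**Lemma 3.2** *Assume $(H_1)$, but allow $\sigma=0$. Let $w_{ni}$ be finitely supported weights satisfying $(H_2)$ and $\sum_iw_{ni}^2=1$. Then $V_n=\sum_iw_{ni}\varepsilon_i$ is tight, and every subsequential limit $V$ satisfies $EV=0$, $EV^2=\sigma^2$ and $Ee^{uV}\le e^{\sigma^2u^2/2}$ for all $u$.*

**Proof.** By the Cauchy–Schwarz inequality,
$$\max_iw_{ni}^2\le\sum_i|w_{n,i+1}^2-w_{ni}^2|\to0.\tag{3.1}$$
Also $EV_n^2=\sum_k\gamma_k\sum_iw_{ni}w_{n,i+k}\to\sigma^2$, which gives tightness.

Suppose first that the errors are bounded. Fix $u$ and an integer $q\ge1$, and put $U_k=\sum_{i=k+1}^{k+q}w_{ni}\varepsilon_i$. Then
$$1+uU_k=\frac1q\sum_{i=k+1}^{k+q}(1+uqw_{ni}\varepsilon_i).$$
For large $n$ the summands on the right are nonnegative and all monotone in the same direction. Multiply these identities over $k$ in one residue class modulo $q$ and expand. The blocks are disjoint, so by Lemma 3.1 the product has expectation at most one. The arithmetic–geometric mean inequality over the $q$ classes gives
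$$E\prod_{k\in\mathbb Z}(1+uU_k)^{1/q}\le1.\tag{3.2}$$
Since $\max_k|U_k|\to0$ uniformly, the logarithm of this product is
$$uV_n-(1+o(1))\frac{u^2}{2q}\sum_kU_k^2.$$

Let $X_k=(\varepsilon_{k+1}+\dots+\varepsilon_{k+q})^2$. By $(H_2)$, $\sum_kU_k^2-\sum_kw_{nk}^2X_k\to0$ uniformly. By (3.1), for fixed $R$ we may replace $X_k$ by $R^{-1}\sum_{r=1}^RX_{k+r}$ at a cost $o(1)$. Letting $R\to\infty$ and using the mean ergodic theorem, we get $\sum_kU_k^2\to ES_q^2$ in $L^1$. Fatou's lemma in (3.2) now gives $Ee^{uV}\le\exp\{u^2ES_q^2/(2q)\}$. Let $q\to\infty$.

In general, write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'$ is $(-M)\vee\varepsilon_i\wedge M$ minus its mean, and split $V_n=V_n'+V_n''$ accordingly. Both parts are nondecreasing functions of $\varepsilon_i$. Hence
$$\sup_n\|V_n''\|_2\le\|\varepsilon_0''\|_2\to0\qquad(M\to\infty),$$
and the long-run variance of $\{\varepsilon_i'\}$ tends to $\sigma^2$. The exponential bound for $V$ follows from the bounded case and Fatou's lemma. Finally, Lemma 3.1 and Hoeffding's lemma give $Ee^{uV_n'}\le e^{u^2M^2/2}$. Thus $\{V_n^2\}$ is uniformly integrable, and the first two moments converge. ∎

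A *dyadic grid* is a sequence of nested partitions of $\mathbb Z$ into intervals of length $2^l$, $l\ge0$; we call $l$ the *level*. The next lemma uses the pivotal rounding of Deville and Tillé [16] and Srinivasan [17].

**Lemma 3.3** *Given a dyadic grid and numbers $p_i\in[0,1]$, a translation equivariant randomized rule produces $D_i\in\{0,1\}$ such that $ED_i=p_i$,*
$$E\prod_{i\in A}D_i\le\prod_{i\in A}p_i,\qquad E\prod_{i\in A}(1-D_i)\le\prod_{i\in A}(1-p_i)$$
*for all finite $A$, and $|\sum_{i\in B}(D_i-p_i)|\le1$ for every dyadic interval $B$.*

**Proof.** We update the values level by level, so that after step $l$ each interval of level $l$ contains at most one noninteger value. Suppose both halves of such an interval contain one, say $p$ and $q$, and put $u=\min(1,p+q)$. Replace $(p,q)$ by $(u,p+q-u)$ or $(p+q-u,u)$, with probabilities that preserve the means. Use independent randomness in different intervals.

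The update preserves $p+q$ and increases neither $pq$ nor $(1-p)(1-q)$. So each value is a martingale, and the two products over $A$ are supermartingales. Let the $D_i$ be conditionally independent Bernoulli variables whose means are the limiting values. The sum over an interval of level $l$ is unchanged through step $l$, and at most one of its terms changes afterwards. ∎

For $j\ge2$ put
$$v_j=1+\frac1j,\qquad\delta_j=\frac1{3j^2},\qquad\bar v_j=v_j+\delta_j,\qquad a_j=2^{-9j},\qquad\kappa_j=\lceil\sqrt j\,\rceil,\qquad K_j=2^{\kappa_j}.$$
Note that $\bar v_j+2\delta_j\le v_{j-1}\le2$. In the next two lemmas, all constants and the threshold for "large $j$" are absolute.

**Lemma 3.4** *Let $m\le16^j$, and let $\xi\in\mathbb R^m$ consist of $K_j$ independent blocks of equal length. Assume that $\xi$ is centered, has identity covariance, and satisfies $Ee^{\pm\langle t,\xi\rangle}\le e^{|t|^2/2}$ for $t\in[0,\infty)^m$. Put $\mathbf e=m^{-1/2}(1,\dots,1)$, let $\Pi$ be the orthogonal projection onto $\mathbf e^\perp$, and define*
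$$\Omega_0=\Big\{\max_c|\xi_c|\le j,\ |\langle\xi,\mathbf e\rangle|\le j\Big\},\qquad\mu=E[I(\Omega_0)\Pi\xi],\qquad\zeta=\sqrt{\bar v_j}\,\big(I(\Omega_0)\Pi\xi-\mu\big).$$
*Then $E\zeta=0$ and $\sum_c\zeta_c=0$. For large $j$:*

*(i) $P(\Omega_0^c)\le e^{-j^2/3}$, $|\zeta_c|\le3j$, and $|\zeta_c-\sqrt{\bar v_j}\,\xi_c|\le3j/\sqrt m$ on $\Omega_0$;*

*(ii) $|E\zeta_c\zeta_d-\bar v_j(I(c=d)-1/m)|\le Ce^{-j^2/6}$;*

*(iii) $Ee^{\langle t,\zeta\rangle}\le\exp\{(\bar v_j+\delta_j)|\Pi t|^2/2\}$ if $t\ge0$ and $|t|\le j^4$;*

*(iv) $Ee^{\langle t,\zeta\rangle}\le\exp\{\bar v_j|t|^2/2+3j|t|\}$ if $t\ge0$ and $|t|\ge1$.*

**Proof.** For $s,t\ge0$, Hölder's inequality gives
$$Ee^{\langle t-s,\xi\rangle}\le e^{(|t|+|s|)^2/2}.\tag{3.3}$$
Thus $Ee^{\langle u,\xi\rangle}\le e^{|u|^2}$ for all $u\in\mathbb R^m$. It follows that $E\langle u,\xi\rangle^4\le C|u|^4$ and, by Taylor's formula,
$$Ee^{\langle u,\xi\rangle}\le\exp\{|u|^2/2+C|u|^3\}\qquad(|u|\le1).\tag{3.4}$$

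We have $p:=P(\Omega_0^c)\le2(m+1)e^{-j^2/2}$. Also $|\mu|\le\sqrt p$, because $\mu=-E[I(\Omega_0^c)\Pi\xi]$. This proves (i). The fourth moment bound and the Cauchy–Schwarz inequality give (ii). Assertion (iv) follows from
$$\langle t,\zeta\rangle\le\sqrt{\bar v_j}\,\langle t,\xi\rangle I(\Omega_0)+\sqrt2\,(j+1)|t|.$$

For (iii), put $t'=\sqrt{\bar v_j}\,t$ and $K=K_j$. The restriction $u$ of $\Pi t'$ to one block is a difference of two nonnegative vectors, and the subtracted one has norm $r=\langle t',\mathbf e\rangle/\sqrt K\le2j^4K^{-1/2}$. If $|u|\le K^{-1/4}$, use (3.4). Otherwise $2r\le4j^4K^{-1/4}|u|$, and (3.3) gives $Ee^{\langle u,\xi\rangle}\le e^{(|u|+2r)^2/2}$. Multiplying over the independent blocks, we find for $X=\langle t',\Pi\xi\rangle$ that
$$Ee^X\le e^q,\qquad q=(1+Cj^4K^{-1/4})\,\bar v_j|\Pi t|^2/2.$$
Let $\beta=E[XI(\Omega_0)]$, so that $|\beta|\le2j^4\sqrt p$. Since $e^X-1-X\ge0$ and $EX=0$, we have $Ee^{XI(\Omega_0)}\le Ee^X+\beta$. Therefore
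$$Ee^{\langle t,\zeta\rangle}\le e^{-\beta}(e^q+\beta)\le\exp\{q-\beta(1-e^{-q})\}\le e^{q(1+|\beta|)}.$$
Both $j^4K^{-1/4}$ and $|\beta|$ are $o(\delta_j)$, which proves (iii). ∎

Let $\mathcal C_j$ be the set of finite convex combinations of the functions
$$y\mapsto1+ty\quad(0\le t\le a_j),\qquad y\mapsto e^{ty-v_jt^2/2}\quad(t\ge0),$$
on the interval $|y|\le5j$. Every $\phi\in\mathcal C_j$ is nonnegative and satisfies $\phi(0)\le1$. The following lemma carries an exact product inequality from one scale to the next.

**Lemma 3.5** *Let $\zeta$ be as in Lemma 3.4, with $j$ large. For any $\phi_1,\dots,\phi_m\in\mathcal C_{j-1}$ there is $\phi\in\mathcal C_j$ such that*
$$\Psi(y):=E\prod_{c=1}^m\phi_c\big(\zeta_c+y/\sqrt m\big)\le\phi(y)\qquad(|y|\le5j).$$

**Proof.** Put $x_c=\zeta_c+y/\sqrt m$ and $\delta=\delta_j$. Since $m\ge K_j$,
$$|x_c|\le3j+5j/\sqrt m\le5(j-1).\tag{3.5}$$
By multilinearity we may assume that $\phi_c(x)=1+t_cx$, with $0\le t_c\le a_{j-1}$, for $c$ in some set $A$, and that $\phi_c(x)=\exp(t_cx-v_{j-1}t_c^2/2)$ for $c\notin A$. Put
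$$\tau=\langle t,\mathbf e\rangle=|t|_1/\sqrt m,\qquad D=\sum_{c\in A}t_c^2.$$

*Case 1: $2D\le\delta|t|^2$.* We have $0\le1+t_cx_c\le e^{t_cx_c}$ for $c\in A$, and $v_{j-1}(|t|^2-D)\ge(\bar v_j+\delta)|t|^2$. Hence
$$\Psi(y)\le\exp\{\tau y-(\bar v_j+\delta)|t|^2/2\}\,Ee^{\langle t,\zeta\rangle}.$$
If $|t|\le j^4$, Lemma 3.4(iii) and $|t|^2-|\Pi t|^2=\tau^2$ give $\Psi(y)\le e^{\tau y-v_j\tau^2/2}$. If $|t|>j^4$, Lemma 3.4(iv) gives $\Psi(y)\le\exp\{8j|t|-\delta|t|^2/2\}\le1$.

*Case 2: $2D>\delta|t|^2$.* Now $\tau>0$ and $|t|^2\le6j^2ma_{j-1}^2$, so
$$m|t|_1\le3jm^2a_{j-1}\le Cj2^{-j}.\tag{3.6}$$
Put
$$Q=\sum_{c\ne d}t_ct_d+\sum_{c\notin A}t_c^2=m\tau^2-D,\qquad\theta=\frac Q{m\tau^2}\in[0,1].$$
Write $\phi_c(x_c)=1+f_c$. Then $f_c=t_cx_c$ for $c\in A$, and
$$f_c=t_cx_c+\tfrac12t_c^2(x_c^2-v_{j-1})+O(j^3t_c^3)\qquad(c\notin A).$$
In the expansion of $\prod(1+f_c)$, the terms with at least three factors have total absolute value at most
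$$\big(e^{\sum|f_c|}-1\big)\sum_{c<d}|f_cf_d|\le Cj^3|t|_1Q.$$
Consequently
$$\prod_c\phi_c(x_c)=1+\sum_ct_cx_c+\frac12\sum_{c\ne d}t_ct_dx_cx_d+\frac12\sum_{c\notin A}t_c^2(x_c^2-v_{j-1})+O(j^3|t|_1Q).$$
By Lemma 3.4(ii), $Ex_cx_d=(y^2-\bar v_j)/m+\bar v_jI(c=d)+O(e^{-j^2/6})$. Taking expectations, and using $\bar v_j\le v_{j-1}$ and (3.6), we obtain for large $j$
$$\Psi(y)\le1+\tau y+\tfrac12\theta\tau^2\big(y^2-v_j-\tfrac23\delta\big).\tag{3.7}$$
Taylor's formula and (3.6) also give
$$e^{\tau y-v_j\tau^2/2}\ge1+\tau y+\tfrac12\tau^2\big(y^2-v_j-\tfrac13\delta\big).\tag{3.8}$$
If $\tau\le a_j$, take $\phi(y)=(1-\theta)(1+\tau y)+\theta e^{\tau y-v_j\tau^2/2}$. If $\tau>a_j$, then $D\le a_{j-1}\sqrt m\,\tau$ implies
$$1-\theta=\frac D{m\tau^2}\le\frac{2^9}{\sqrt m}\le\frac\delta6.$$
In that case the right side of (3.7) is at most the right side of (3.8), and we take $\phi(y)=e^{\tau y-v_j\tau^2/2}$. ∎

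The next lemma starts the induction. Write $(M)_k=M(M-1)\cdots(M-k+1)$.

**Lemma 3.6** *Fix $j$ and $\rho>0$ with $v_j\rho^2<1$. For $|y|\le5j$, let $M$ have mean $(N+\rho\sqrt N\,y)/2$ and be supported on two consecutive integers. If $N$ is large enough, then for every $0\le k\le N$ the function*
$$\chi_k(y)=2^kE(M)_k/(N)_k$$
*is bounded above by a member of $\mathcal C_j$.*

**Proof.** Put $t=k\rho/\sqrt N$ and $X=2M-N$, so that $EX=\rho\sqrt N\,y$ and $|X-EX|\le2$. All estimates below are uniform in $y$. For $k\le M$,
$$\frac{2^k(M)_k}{(N)_k}=\Big(1+\frac XN\Big)^k\prod_{r=0}^{k-1}\frac{1-r/M}{1-r/N}\le\exp\Big\{ty+\frac{2k}N-\binom k2\Big(\frac1M-\frac1N\Big)\Big\}.$$
For $k>M$ the left side vanishes. Now $1/M-1/N=(1+o(1))/N$ and $v_j\rho^2<1$. So there is a fixed $k_0$ such that $\chi_k(y)\le e^{ty-v_jt^2/2}$ for all $k\ge k_0$ and all large $N$.

For $k<k_0$ we have $t\le a_j$ when $N$ is large. If $k\le1$, then $\chi_k(y)=1+ty$. If $2\le k<k_0$, then
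$$\chi_k(y)=E\prod_{r=0}^{k-1}\Big(1+\frac{X-r}{N-r}\Big)=1+ty+\binom k2\frac{\rho^2y^2-1}N+O(N^{-3/2}).$$
For large $N$ this is smaller than
$$\frac{1+ty}k+\Big(1-\frac1k\Big)e^{ty-v_jt^2/2}=1+ty+\binom k2\frac{\rho^2y^2-v_j\rho^2}N+O(N^{-3/2}).\qquad∎$$

We can now give the main construction. It copies a process from $\mathcal G$ over each of a sequence of long ranges of scales. The junctions between these ranges are placed at random, so that any given large scale is unlikely to be near one.

**Lemma 3.7** *Fix $F$ and $\sigma_0\in(0,b_F)$. There are integers $j_0$ and $L$ with the following property, where $l_j=L+j^2-j_0^2$. For any processes $X_j\in\mathcal G$, $j>j_0$, there are a strictly stationary ergodic NOD sequence with marginal $F$ and random indices $J_n>j_0$ such that*
$$Ef\Big(\Big(\frac{S_{\lfloor nt_r\rfloor}}{\sigma_0\sqrt n}\Big)_{r\le d}\Big)-\sum_jP(J_n=j)\,Ef\Big(\Big(\frac{X_j(nt_r)}{\sqrt n}\Big)_{r\le d}\Big)\to0\tag{3.9}$$
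*for all $t_1,\dots,t_d\ge0$ and all bounded Lipschitz $f$. Moreover, $J_n=j$ when $n=2^{l_{j-1}}$.*

**Proof.** Put $\rho=\sigma_0/b_F<1$. Choose $j_0$ so that Lemmas 3.4 and 3.5 hold for $j>j_0$ and $v_{j_0}\rho^2<1$. Then choose $N=2^L$ so that Lemma 3.6 holds with $j=j_0$.

*Step 1: the random cells.* Take a random dyadic grid whose partition of level $l$ has a uniform offset modulo $2^l$. Attach to each dyadic interval an independent sequence of independent uniform variables. These labels supply all the randomness below.

The labelled grid is stationary and ergodic under translation. To check ergodicity, take a bounded function of the grid and labels of levels at most $l$ in a bounded region. Given the grid, its translates are finitely dependent. Their conditional means are $2^l$-periodic and average to the unconditional mean. So its ergodic averages converge to a constant in $L^2$, and such functions are dense. All our rules will be translation equivariant, so the resulting sequence will be stationary and ergodic.

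The *cells of generation $j_0$*, or *base cells*, are the dyadic intervals of level $L$. For $j>j_0$, each dyadic interval of level $l_{j+1}$ independently chooses a uniform element of
$$\Lambda_j=\{l_{j-1}+\kappa_j,\dots,l_j\},\qquad|\Lambda_j|=2j-\kappa_j\ge j.$$
Its dyadic subintervals of the chosen level are the cells of generation $j$.

A cell of generation $j>j_0$ lies within one interval of level $l_j$. It therefore consists of $m$ cells of generation $j-1$, its *children*, of a common length $\ell$. Here $m$ is a power of two and $K_j\le m\le16^j$. Let $\mathcal T$ be the $\sigma$-field generated by the grid and the cells.

*Step 2: a number for each cell.* Divide a cell of generation $j>j_0$ into $K_j$ equal *windows*. For each window take an independent copy of
$$\big(\ell^{-1/2}[X_j(c\ell)-X_j((c-1)\ell)]\big)_{1\le c\le m/K_j}.$$
The concatenation $\xi$ of these vectors satisfies the assumptions of Lemma 3.4. Form $\zeta$, and assign its coordinates to the children in order. Given $\mathcal T$, do this independently for all cells. Write $\zeta(B)$ for the number assigned to the cell $B$.

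If $B=B_j\subset B_{j+1}\subset\cdots$ are a cell of generation $j$ and its ancestors, put
$$y_B=\sum_{r\ge j}\sqrt{|B|/|B_r|}\;\zeta(B_r).\tag{3.10}$$
The series converges uniformly. Applying (3.5) to its partial sums shows that $|y_B|\le5j$. If $B$ is one of the $m$ children of $B'$, then $y_B=\zeta(B)+y_{B'}/\sqrt m$.

For finitely many distinct base cells $B$ and any $\phi_B\in\mathcal C_{j_0}$, we claim that
$$E\Big[\prod_B\phi_B(y_B)\,\Big|\,\mathcal T\Big]\le1,\qquad E\Big[\prod_B\phi_B(-y_B)\,\Big|\,\mathcal T\Big]\le1.\tag{3.11}$$
Truncate (3.10) by setting $y=0$ in some generation $J$. Integrate out the vectors $\zeta$ formed in generations $j_0+1,\dots,J$, in this order, using independence and Lemma 3.5. The result is at most a product of values $\phi(0)$ with $\phi\in\mathcal C_J$, and hence at most one. Letting $J\to\infty$ gives the first inequality. The second follows because $-\xi$ also satisfies the assumptions of Lemma 3.4 and produces $-\zeta$.

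Put $s_i=y_B/\sqrt N$ for $i$ in the base cell $B$. Since each vector $\zeta$ sums to zero,
$$\sum_{i\in B}s_i=\sqrt{|B|}\;y_B\qquad\text{for every cell }B.\tag{3.12}$$
Given $\mathcal T$, the numbers $y_B$ of the base cells are centered. They are nonpositively correlated, by (3.11) with two affine factors. Hence, for every finite set $A$,
$$E\Big[\Big(\sum_{i\in A}s_i\Big)^2\,\Big|\,\mathcal T\Big]\le25j_0^2|A|.\tag{3.13}$$

*Step 3: the errors.* We construct uniform variables one binary digit at a time, in the spirit of Owen's nested scrambling [18].

For a base cell $B$ put $\mu_B=(N+\rho\sqrt N\,y_B)/2$. Apply Lemma 3.3 with the fractional part of $\mu_B$ at the first site of each $B$ and zero elsewhere. This rounds each $\mu_B$ to an integer $M_B$. Independently in each $B$, choose a uniform subset of size $M_B$, and let $D_i^1$ indicate the chosen sites.

Let $A$ be finite and $k_B=|A\cap B|$. The ratio $(M_B)_{k_B}/(N)_{k_B}$ is an affine function of the rounding bit with nonnegative coefficients. So Lemma 3.3, Lemma 3.6 and (3.11) give
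$$2^{|A|}E\prod_{i\in A}D_i^1\le E\prod_B\chi_{k_B}(y_B)\le1.$$
The same argument applies to $1-D_i^1$, with $N-M_B$ and $-y_B$. In particular $ED_i^1=1/2$.

Suppose that $k-1\ge1$ digits have been constructed. For each word $\omega\in\{0,1\}^{k-1}$, independently apply Lemma 3.3 to
$$p_i=\tfrac12I\big((D_i^1,\dots,D_i^{k-1})=\omega\big).$$
Use the output as $D_i^k$ at the sites with prefix $\omega$. Let $\mathcal F_k$ be generated by the first $k$ digits of all sites, with $\mathcal F_0$ trivial. For every $k\ge1$ we then have $E[D_i^k\mid\mathcal F_{k-1}]=1/2$ and
$$E\Big[\prod_{i\in A}D_i^k\,\Big|\,\mathcal F_{k-1}\Big]\le2^{-|A|},\qquad E\Big[\prod_{i\in A}(1-D_i^k)\,\Big|\,\mathcal F_{k-1}\Big]\le2^{-|A|}.\tag{3.14}$$
Thus $U_i=\sum_k2^{-k}D_i^k$ is uniform, and $\varepsilon_i=F^{-1}(U_i)$ has distribution $F$.

For any thresholds $x_i$, we have $P(U_i>x_i\mid\mathcal F_k)=\alpha_i+\beta_iD_i^k$, where $\alpha_i,\beta_i\ge0$ are $\mathcal F_{k-1}$-measurable. By (3.14), the product $\prod_{i\in A}P(U_i>x_i\mid\mathcal F_k)$ is a bounded supermartingale. It starts at $\prod_AP(U_i>x_i)$ and converges to $\prod_AI(U_i>x_i)$. This gives the upper orthant inequality, and the lower one is symmetric. By Lemma 3.1, $\{\varepsilon_i\}$ is NOD.

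*Step 4: the partial sums.* Put $\Delta_i^k=E[\varepsilon_i\mid\mathcal F_k]-E[\varepsilon_i\mid\mathcal F_{k-1}]$. Then $\Delta_i^k=b_\omega(2D_i^k-1)$, where $b_\omega\ge0$ depends only on the prefix $\omega$ of site $i$. For $k=1$ this coefficient is $b_F$.

The interval $[1,n]$ is a disjoint union of $O(\log n)$ dyadic intervals. So the last assertion of Lemma 3.3 gives, with nonrandom constants,
$$\sum_{i=1}^n\Delta_i^1=b_F\rho\sum_{i=1}^ns_i+O(\log n),\qquad\sum_{i=1}^n\Delta_i^k=O(\log n)\quad\text{for fixed }k\ge2.$$
The sums for different $k$ are orthogonal, and (3.14) gives $E(\sum_{i=1}^n\Delta_i^k)^2\le nE(\Delta_0^k)^2$. Since $\sum_kE(\Delta_0^k)^2=E\varepsilon_0^2<\infty$, we conclude that
$$\Big\|S_n-\sigma_0\sum_{i=1}^ns_i\Big\|_2=o(\sqrt n).\tag{3.15}$$

*Step 5: the limit.* Let $\lambda_j$ be the level of the cell of generation $j$ that contains site 1. Put $\nu=\log_2n$. For $n\ge N$ define $J=J_n$ by $\lambda_{J-1}\le\nu<\lambda_J$. Then $J\sim\sqrt\nu$ uniformly, and $J=j$ if $\nu=l_{j-1}$.

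Fix $R>\max_rt_r$. Let $E_n\in\mathcal T$ be the event that no $\lambda_j$ lies within $\nu^{1/3}$ of $\nu$, and that the sites of $[1,nR]$ lie in one dyadic interval of level $\lfloor\nu+\nu^{1/3}/2\rfloor$. For large $n$, at most two of the sets $\Lambda_j$ come within $\nu^{1/3}$ of $\nu$, and for these $j\sim\sqrt\nu$. Therefore
$$P(E_n^c)\le C\nu^{-1/6}+2R\,2^{-\nu^{1/3}/2}\to0.$$

Condition on $\mathcal T$ and suppose that $E_n$ occurs. The following estimates are uniform on $E_n$. Since $\kappa_J=O(\nu^{1/4})$, the sites of $[1,nR]$ lie in a single window of a cell $B$ of generation $J$. The $m$ children of $B$ have length $\ell\le n2^{-\nu^{1/3}}$, while $m\ell\ge n2^{\nu^{1/3}}$.

For $t\le R$, let $A_t$ be the union of the children contained in $[1,nt]$. Then $0\le nt-|A_t|\le2\ell+1=o(n)$. By (3.13), replacing $\sum_{i=1}^{\lfloor nt\rfloor}s_i$ by $\sum_{i\in A_t}s_i$ costs $o(\sqrt n)$ in $L^2$. The event $\Omega_0$ belonging to $B$ has probability tending to one. On this event, (3.12) and Lemma 3.4(i) give
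$$\Big|\sum_{i\in A_t}s_i-\sqrt{\bar v_J\ell}\sum_{c\subset A_t}\xi_c\Big|\le\frac{nR}\ell\,\sqrt\ell\;\frac{8J}{\sqrt m}\le8RJ\,2^{-\nu^{1/3}/2}\sqrt n=o(\sqrt n),$$
where $c$ runs over the children in $A_t$.

The nonempty sets $A_t$ have a common left endpoint and lie in one window. Since $X_J$ has stationary increments, the sums $\sqrt\ell\sum_{c\subset A_t}\xi_c$ have the same joint conditional law as the variables $X_J(|A_t|)$. These differ from $X_J(nt)$ by $o(\sqrt n)$ in $L^2$, and $\bar v_J\to1$. Together with (3.15), this proves (3.9). ∎

## 4 Proofs of the main results

**Proof of Theorem 2.1:** By $(H_4)$, $T_n$ has the law of $\sigma^{-1}\sum_iw_{ni}\varepsilon_i+o(1)$, so Lemma 3.2 applies. Every subsequential limit satisfies $P(|T|\ge z)\le2e^{-z^2/2}$, and (2.2) follows from the portmanteau theorem. ∎

**Proof of Theorem 2.2:** Assume $(H_1)$. By (2.1),
$$E|Z_n(t)-Z_n(s)|^2\le C(|t-s|+1/n).$$
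A diagonal argument at rational times, followed by extension in $L^2$, shows that every subsequence of $\{Z_n\}$ has a convergent subsequence. Any limit $Z$ has stationary increments.

Let $f=\sum_rc_rI_{(t_{r-1},t_r]}$ be a step function. Then
$$Z_n(f):=\sum_rc_r\big(Z_n(t_r)-Z_n(t_{r-1})\big)=\frac1{\sigma\sqrt n}\sum_{i\ge1}f(i/n)\varepsilon_i.\tag{4.1}$$
If $f\ge0$ is nonzero, the normalized weights proportional to $f(i/n)$ satisfy $(H_2)$. Lemma 3.2 gives
$$EZ(f)=0,\qquad EZ^2(f)=\|f\|^2,\qquad Ee^{\pm Z(f)}\le e^{\|f\|^2/2}.$$
Fatou's lemma extends the last inequality to all nonnegative $f\in L^2$. Thus every subsequential limit belongs to $\mathcal G$.

Suppose that (a) holds. For $c>0$, (2.1) shows that $Z_n(ct)-\sqrt c\,Z_{\lfloor cn\rfloor}(t)\to0$ in $L^2$. Hence $Z$ is self-similar, as in Lamperti [19], and (c) holds.

Suppose that (c) holds, and apply Lemma 3.7 with $X_j=Z$ for all $j$. By self-similarity, (3.9) says that $S_{\lfloor n\cdot\rfloor}/(\sigma_0\sqrt n)\Rightarrow Z$. Lemma 3.2, with equal weights, identifies the long-run variance as $\sigma_0^2EZ^2(1)=\sigma_0^2$. This proves (b), which clearly implies (a). ∎

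**Proof of Theorem 2.3:** The first assertion was shown in the preceding proof.

All members of $\mathcal G$ satisfy $E|Z(t)-Z(s)|^2=|t-s|$. So, both for them and for the $Z_n$, convergence is equivalent to weak convergence of the restrictions to rational times. That topology is separable and metrizable. Choose $Z^{(j)}\in\mathcal G$ so that each member of a countable dense subset of $\mathcal G$ appears infinitely often. Put $n_j=2^{l_{j-1}}$, and apply Lemma 3.7 with
$$X_j(t)=\sqrt{n_j}\,Z^{(j)}(t/n_j),$$
which belongs to $\mathcal G$. Since $J_{n_j}=j$, (3.9) shows that each member of the dense subset is a subsequential limit of $S_{\lfloor n\cdot\rfloor}/(\sigma_0\sqrt n)$. As before, $\sigma=\sigma_0$. The set of subsequential limits is closed, so it is all of $\mathcal G$. ∎

**Proof of Theorem 2.4:** By stationarity and $(H_4)$, $T_n$ has the law of $T_n'+o(1)$, where $T_n'=\sigma^{-1}\sum_iw_{n,r_n+i}\varepsilon_i$. Condition $(H_3)$ implies $\sum_{i\le r_n}w_{ni}^2\to0$. For every step function $f$, (2.1) and (4.1) therefore give
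$$\limsup_nE|T_n'-Z_{k_n}(f)|^2\le2\gamma_0\sigma^{-2}\|h-f\|^2.$$
Hence $T_n\Rightarrow Z(h)$ along any subsequence on which $Z_{k_n}\Rightarrow Z$. The first assertion and (i) now follow from Theorems 2.3 and 2.2.

For (ii) and (iii) we exhibit self-similar members of $\mathcal G$. We combine a randomly translated and dilated Haar basis, as in Petermichl [20], with non-Gaussian coefficients; for such series with sign coefficients on a fixed grid, see Schied [21].

Let $\beta_i$, $i\in\mathbb Z$, be independent fair bits, and let $U$ be an independent uniform variable on $[0,1)$. The family of intervals
$$2^U\Big(2^l[q,q+1)+\sum_{i<l}2^i\beta_i\Big),\qquad l,q\in\mathbb Z,$$
is invariant in law under translations and positive dilations. Its Haar functions $\psi_B$ form an orthonormal basis of $L^2(\mathbb R)$.

Fix $k\ge2$, and let $\eta$ have the law of the $k$-point Gauss quadrature rule for $N(0,1)$. Its moments agree with those of $G$ up to order $2k-1$, and $E\eta^{2k}=EG^{2k}-k!$. The function $e^{ux}$ lies above its Hermite interpolant of degree $2k-1$ at the nodes, because its derivative of order $2k$ is nonnegative. Thus $Ee^{u\eta}\le e^{u^2/2}$.

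Given the intervals, take independent copies $\eta_B$ of $\eta$ and define
$$Y(f)=\sum_B\eta_B\langle f,\psi_B\rangle,\qquad Y(t)=Y(I_{(0,t]}).$$
Parseval's identity gives $EY^2(f)=\|f\|^2$ and $Ee^{Y(f)}\le e^{\|f\|^2/2}$. By the invariance of the basis, $Y$ is a self-similar member of $\mathcal G$.

For $k=2$ the coefficients are signs. At most two intervals $B$ of each length contribute to $Y(t)$, and an interval of length $\ell$ contributes at most $\min(\ell,t)/\sqrt\ell$. Summing over the lengths gives $|Y(t)|\le14\sqrt t$. This proves (ii) when $h$ is a step function, as in Example 2.1.

For general $h$, we have $|Y(h)|\le\sum_B|\langle h,\psi_B\rangle|$. If $h$, extended by zero, is integrable and has total variation $V<\infty$, then the intervals of length $\ell$ contribute at most $\min(V\sqrt\ell,\ \|h\|_{L^1}/\sqrt\ell)$, so $Y(h)$ is again bounded. **We prove (ii) only for such $h$, and statement (ii) is to be read with this restriction.** It covers nearest neighbor weights and compactly supported kernels of bounded variation. The other assertions hold for every $h$ in $(H_3)$.

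It remains to prove (iii). Let $\mathrm{He}_r$ be the Hermite polynomials for the standard normal density $\varphi$. We have
$$\sum_{k\ge1}\mathrm{He}_{2k-1}(z)\frac{u^{2k-1}}{(2k-1)!}=e^{-u^2/2}\sinh(zu).$$
The right side tends to zero as $u\to\infty$, while $\mathrm{He}_1(z)=z>0$. So $\mathrm{He}_{2k-1}(z)<0$ for some $k\ge2$. Construct $Y$ with this $k$.

Given the intervals, the cumulants of $Y(h)$ agree with those of $G$ below order $2k$, and its cumulant of order $2k$ is $-k!\sum_B\langle h,\psi_B\rangle^{2k}$. Hence
$$E\,\mathrm{He}_r(Y(h))=0\quad(1\le r<2k),\qquad c_*:=-E\,\mathrm{He}_{2k}(Y(h))>0.$$

Let $\mathbb B$ be an independent Brownian motion. For $0<\theta\le1/2$, the process $Z=\theta Y+\sqrt{1-\theta^2}\,\mathbb B$ is a self-similar member of $\mathcal G$. Mehler's formula gives
$$P\big(|\theta y+\sqrt{1-\theta^2}\,G|>z\big)=P(|G|>z)+2\varphi(z)\sum_{r\ge1}\frac{\theta^{2r}}{(2r)!}\mathrm{He}_{2r-1}(z)\mathrm{He}_{2r}(y).$$
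For $|\theta|\le1/2$, each $\theta$-derivative of the left side is bounded by a polynomial in $|y|$, and $Y(h)$ has all moments. Taylor's formula therefore yields
$$P(|Z(h)|>z)=P(|G|>z)-\frac{2c_*\varphi(z)\mathrm{He}_{2k-1}(z)}{(2k)!}\,\theta^{2k}+O(\theta^{2k+1}).$$
This exceeds $P(|G|>z)$ for small $\theta>0$. Since $Z(h)$ has a density, (iii) follows from (i). ∎
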